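# A reversible primal-dual method with arbitrary proximal parameters for saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu's reversible primal-dual hybrid gradient method (RPDHG) corrects an Arrow–Hurwicz step with proximal parameters $r,s$ along a direction that reduces the distance to the solutions. Like its twin, due to He and Yuan, it requires $rs>\|A\|^2/4$, where $A$ is the coupling matrix. We determine what happens below this threshold for solvable convex-concave problems. If $A$ has rank at least two and $rs\le\|A\|^2/4$, no correction computed from one prediction can be guaranteed to reduce the distance to the solutions, in any norm. Nevertheless, the direction of RPDHG always reduces the sum of a squared distance and a regularized gap function. This yields a closed-form step size with which RPDHG, started from a feasible primal point, converges for all $r,s>0$ at an ergodic $\mathcal O(1/t)$ rate. The method uses neither $\|A\|$ nor backtracking, and it needs one product with $A$ and one with $A^T$ per iteration. For $rs\le\|A\|^2/2$ and feasible starting points, we also find the exact range of convergent constant step sizes for both twin directions. An example shows that these convergence results for RPDHG do not extend to general monotone operators.

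**Keywords** Convex optimization · Saddle point problem · Arrow–Hurwicz method · Prediction-correction method · Step size · Convergence rate

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\big\{\Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y)\big\}.\tag{1}$$

Here $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are closed convex sets, $\theta_1:\mathbb R^n\to\mathbb R$ and $\theta_2:\mathbb R^m\to\mathbb R$ are convex, and $A\in\mathbb R^{m\times n}$. We assume that a saddle point exists and write $\rho:=\rho(A^TA)=\|A\|^2$.

Given $u^k=(x^k,y^k)$ and $r,s>0$, the Arrow–Hurwicz step [2], known in imaging as the primal-dual hybrid gradient (PDHG) step [20], computes

$$\begin{cases}\tilde x^k=\arg\min\big\{\Phi(x,y^k)+\frac r2\|x-x^k\|^2\ \big|\ x\in\mathcal X\big\},\\[2pt] \tilde y^k=\arg\max\big\{\Phi(\tilde x^k,y)-\frac s2\|y-y^k\|^2\ \big|\ y\in\mathcal Y\big\}.\end{cases}\tag{2}$$

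The iteration $u^{k+1}=\tilde u^k$ need not converge [9]. Chambolle and Pock [4] obtained convergence for $rs>\rho$ by inserting an extrapolation. This condition was later relaxed to $rs>3\rho/4$ [3,8].

Another remedy keeps (2) as a prediction and adds a correction

$$u^{k+1}=u^k-\alpha_kd^k.\tag{3}$$

With $e^k=u^k-\tilde u^k$ and $Q=\begin{pmatrix}rI&A^T\\0&sI\end{pmatrix}$, Xu [16] singled out two twin directions:

$$\text{Direction 1: } d^k=\tfrac1{rs}Qe^k,\qquad\qquad\text{Direction 2: } d^k=Q^{-T}e^k.\tag{4}$$

The first is due to He and Yuan [10], and the factor $1/(rs)$ is our normalization. The second defines RPDHG when it is combined with the step size

$$\alpha_k=\gamma\,\frac{(e^k)^TQe^k}{\|e^k\|^2},\qquad\gamma\in(0,2).\tag{5}$$

Both methods are analyzed under the condition $Q+Q^T\succ0$, that is, $rs>\rho/4$. The same constant bounds the related splitting methods for monotone inclusions in [6,12].

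We ask where this restriction comes from: the prediction, the direction, or the step size. Our answer has three parts.

1. **The constant $1/4$ is sharp for distance-reducing corrections.** If $\operatorname{rank}A\ge2$ and $rs\le\rho/4$, two problems can have the same prediction and solutions on opposite sides of the current point (Theorem 1).
2. **RPDHG needs no restriction on $r,s$ once its step size is changed.** With the closed-form rule (18) in place of (5), and with $x^0\in\mathcal X$, it converges for all $r,s>0$ at an ergodic $\mathcal O(1/t)$ rate (Theorems 2 and 3).
3. **The twins have the same exact range of constant step sizes.** Let $rs\le\rho/2$. For either direction, $\alpha_k\equiv\alpha>0$ gives convergence for all problems with the matrix $A$ and all feasible starting points if and only if $\alpha<r+s-\sqrt{(r+s)^2-4r^2s^2/\rho}$ (Theorem 4).

Several earlier methods avoid a bound on $\rho/(rs)$ in other ways. Alotaibi, Combettes and Shahzad [1] allow arbitrary $r,s$ and do not use $\rho$. Their prediction is of Jacobi type, and each iteration applies $A$ twice and $A^T$ twice. The adaptive methods in [11,13,17] change the proximal parameters during the run.

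The closest result is that of Nilsson, Åkerman and Giselsson [14]. Their doubly relaxed Chambolle–Pock method admits arbitrary $r,s$ if the extrapolation parameter satisfies $0<\tau\le rs/\rho$ and the relaxation factor is below $\min\{2,2\tau\}$. This requires a bound on $\rho$, and it excludes the prediction (2), which is the case $\tau=0$. To our knowledge, no earlier method combines arbitrary fixed $r,s$, no knowledge of $\rho$, and a single product with each of $A$ and $A^T$ per iteration.

Our proofs add function values to a squared distance. This idea has enlarged the parameter ranges of other primal-dual methods [3,5,14,15]. The term we add for Direction 2 is a regularized gap function in the sense of Fukushima [7], and a similar term occurs in the potential function of Zhang and Luo [19]. We found the merit functions with the multiplier technique of Zames and Falb [18], but the proofs do not use it.

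Section 2 collects the basic inequalities. Section 3 proves the obstruction, introduces the merit functions and derives the method. Section 4 establishes its convergence. Section 5 treats constant step sizes and monotone operators, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Optimality conditions

Let $\mathcal U=\mathcal X\times\mathcal Y$, let $\mathcal U^*$ be the set of saddle points, and let $\Phi^*$ be the saddle value. For $u=(x,y)$, put $\theta(u)=\theta_1(x)+\theta_2(y)$ and $F(u)=(-A^Ty,Ax)$. For $u'=(x',y')$, define

$$G(u',u):=\theta(u')-\theta(u)+(u'-u)^TF(u)=\Phi(x',y)-\Phi(x,y').$$

The function $G$ is continuous, convex in $u'$, and satisfies $G(u',u)=-G(u,u')$. A point $u^*\in\mathcal U$ belongs to $\mathcal U^*$ if and only if

$$G(u,u^*)\ge0\qquad\forall u\in\mathcal U.\tag{6}$$

We write $\|v\|_H^2=v^THv$ for $H\succ0$.

### 2.2 Structure of the prediction and the correction

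Write $e^k=(p^k,q^k)$ and $d^k=(d^k_x,d^k_y)$. Within one iteration we drop the superscript from these vectors. The prediction (2) is characterized by $\tilde u^k\in\mathcal U$ and

$$\theta_1(x)\ge\theta_1(\tilde x^k)+(x-\tilde x^k)^T(rp+A^Ty^k)\qquad\forall x\in\mathcal X,\tag{7}$$

$$\theta_2(y)\ge\theta_2(\tilde y^k)+(y-\tilde y^k)^T(sq-A\tilde x^k)\qquad\forall y\in\mathcal Y.\tag{8}$$

Adding these inequalities and using the skew symmetry of $F$ gives

$$G(\tilde u^k,u)\le(\tilde u^k-u)^TQe\qquad\forall u\in\mathcal U.\tag{9}$$

Hence $e=0$ implies $u^k\in\mathcal U^*$. Conversely, (2) leaves every saddle point fixed.

In components, the directions (4) and their associated metrics are

$$\begin{aligned}&\text{Direction 1:}&&p=sd_x-A^Td_y,&&q=rd_y,&&H_1:=rsI,\\&\text{Direction 2:}&&p=rd_x,&&q=sd_y+Ad_x,&&H_2:=QQ^T.\end{aligned}\tag{10}$$

In both cases $H_id=Qe$.

**Lemma 1** *Let $d$ be Direction $i$ and let $u^{k+1}=u^k-\alpha d$ with $\alpha>0$. Then, for all $u\in\mathcal U$,*

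$$\tfrac12\|u^{k+1}-u\|_{H_i}^2\le\tfrac12\|u^k-u\|_{H_i}^2-\alpha G(\tilde u^k,u)-\alpha e^TQe+\tfrac{\alpha^2}2\|d\|_{H_i}^2.$$

*Proof* Expand the left side. By (9), $(u^k-u)^TH_id=e^TQe+(\tilde u^k-u)^TQe\ge e^TQe+G(\tilde u^k,u)$. □

This is the standard estimate of [10,16]. It is useful by itself only when $e^TQe=r\|p\|^2+q^TAp+s\|q\|^2$ is positive.

### 2.3 A bilinear example

Let $A\ne0$, $\theta_1=\theta_2=0$ and $\mathcal U=\mathbb R^{n+m}$. Choose unit vectors with $Av_1=\sigma w_1$ and $A^Tw_1=\sigma v_1$, where $\sigma=\sqrt\rho$. The plane spanned by $(v_1,0)$ and $(0,w_1)$ is invariant under (2)–(4). In its coordinates,

$$e^k=Ku^k,\qquad K=\begin{pmatrix}0&-\sigma/r\\ \sigma/s&\rho/(rs)\end{pmatrix},\qquad Q=\begin{pmatrix}r&\sigma\\0&s\end{pmatrix}.\tag{11}$$

If $rs\le\rho/4$, the form $e^TQe$ has a nontrivial zero in this plane. Since $K$ is nonsingular, the step size (5) vanishes at a point that is not a solution. Thus the original RPDHG does need its hypothesis.

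## 3 Algorithm

### 3.1 Motivation

One might try to repair this failure with another direction or another norm. The following theorem rules out any repair of that kind.

**Theorem 1** *Let $\operatorname{rank}A\ge2$ and $0<rs\le\rho/4$. There are two problems $P_+$ and $P_-$ of the form (1), with this matrix $A$ and $\mathcal U=\mathbb R^{n+m}$, and a vector $\hat u\ne0$, such that:*

*(a) at $u^0=0$, the prediction (2) returns the same point $\tilde u^0\ne u^0$ for both problems;*

*(b) $\hat u$ solves $P_+$ and $-\hat u$ solves $P_-$.*

*Consequently, in any norm, no point is strictly closer than $u^0$ to both solutions. In a norm $\|\cdot\|_H$, every point other than $u^0$ is strictly farther than $u^0$ from at least one of them. If $rs<\rho/4$, the functions $\theta_1,\theta_2$ can be chosen as strongly convex quadratics, so that both solutions are unique.*

*Proof* We first recall how to prescribe subgradients $g_1,g_2$ at two points $z_1,z_2$. Put $g=g_1-g_2$ and $z=z_1-z_2$. If $g^Tz\ge0$, the convex function

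$$w\mapsto\max_{j=1,2}\ g_j^T\big(w-\tfrac12(z_1+z_2)\big)$$

has the subgradient $g_j$ at $z_j$. If $g^Tz>0$, we may instead take $g_2^Tw+\frac12\|w-z_2\|_B^2$, where $B=I-\frac{zz^T}{z^Tz}+\frac{gg^T}{g^Tz}$. Indeed, $B\succ0$ and $Bz=g$.

Choose orthonormal singular vectors with $Av_j=\sigma_jw_j$ and $A^Tw_j=\sigma_jv_j$, where $\sigma_1=\sqrt\rho$ and $\sigma_2>0$. Put $a=\sigma_1/\sqrt{rs}\ge2$ and

$$p=\frac{v_1}{\sqrt r},\qquad q=-\frac{w_1}{\sqrt s},\qquad\tilde u^0=-(p,q),\qquad\hat u=(\hat x,\hat y)=\Big(v_2,\ \frac a{2\sigma_2}w_2\Big).$$

By (6)–(8), properties (a) and (b) hold if the functions of $P_\pm$ satisfy

$$\begin{aligned}rp&\in\partial\theta_1(-p),&\pm A^T\hat y&\in\partial\theta_1(\pm\hat x),\\ sq+Ap&\in\partial\theta_2(-q),&\mp A\hat x&\in\partial\theta_2(\pm\hat y).\end{aligned}$$

We have $q^TAp=-a$ and $\hat y^TA\hat x=a/2$. Orthogonality therefore gives

$$(rp\mp A^T\hat y)^T(-p\mp\hat x)=\frac a2-1,\qquad(sq+Ap\pm A\hat x)^T(-q\mp\hat y)=\frac a2-1.$$

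Both numbers are nonnegative, and they are positive if $rs<\rho/4$. So the required functions exist.

In any norm, the distances from a point $u$ to $\hat u$ and $-\hat u$ add up to at least twice the norm of $\hat u$. Moreover, $\|u-\hat u\|_H^2+\|u+\hat u\|_H^2=2\|\hat u\|_H^2+2\|u\|_H^2$. These two facts give the stated consequences. □

In this setting, consider any correction that depends only on $u^k,\tilde u^k,A,r,s$. If it is Fejér monotone in one norm $\|\cdot\|_H$ for all problems with the matrix $A$, then it stalls at a non-solution. A convergent correction must sometimes move away from a solution, so we need another measure of progress.

### 3.2 Two merit functions

Consider the optimal value of the first subproblem in (2),

$$E(x,y):=\min\big\{\Phi(z,y)+\tfrac r2\|z-x\|^2\ \big|\ z\in\mathcal X\big\}.$$

With Direction $i$ we associate a function $\varphi_i$ on a set $\mathcal U_i$:

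$$\varphi_1:=\Phi^*-E\ \text{ on }\ \mathcal U_1:=\mathbb R^n\times\mathcal Y,\qquad\varphi_2:=\Phi-E\ \text{ on }\ \mathcal U_2:=\mathcal X\times\mathbb R^m.$$

For a weight $\omega\in[0,1]$, define the merit functions

$$V_i(v;u):=\tfrac12\|v-u\|_{H_i}^2+\omega s\,\varphi_i(v),\qquad v\in\mathcal U_i.$$

They are used only in the analysis and are never evaluated by the method.

Let $u^*\in\mathcal U^*$. Taking $z=x^*$ and $z=x$, respectively, in the definition of $E$ shows that

$$\varphi_1(x,y)\ge-\tfrac r2\|x-x^*\|^2\ \text{ on }\mathcal U_1,\qquad\varphi_2\ge0\ \text{ on }\mathcal U_2.$$

Therefore

$$V_1(v;u^*)\ge\tfrac{1-\omega}2\|v-u^*\|_{H_1}^2,\qquad V_2(v;u^*)\ge\tfrac12\|v-u^*\|_{H_2}^2.\tag{12}$$

The next lemma uses the triangular form of $Q$. Each twin direction moves one of the two variables straight towards its predictor, and convexity controls the function value along that segment.

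**Lemma 2** *Let $d$ be Direction $i$, $u^k\in\mathcal U_i$, and $u^{k+1}=u^k-\alpha d$ with $0<\alpha\le r$. Then $u^{k+1}\in\mathcal U_i$. For $i=1$ and $i=2$, respectively,*

$$\begin{aligned}\varphi_1(u^{k+1})-\varphi_1(u^k)&\le\alpha\big(rp^Td_x-sq^Td_y\big)+\alpha^2d_y^TAd_x+\tfrac{\alpha^2}{2r}\|A^Td_y\|^2,\\ \varphi_2(u^{k+1})-\varphi_2(u^k)&\le\alpha\,d_y^TAp+\tfrac{\alpha^2}{2r}\|A^Td_y\|^2.\end{aligned}$$

*Proof* Put $(\Delta x,\Delta y)=-\alpha d$, $\lambda=\alpha/r\in(0,1]$ and $E_0(x,y)=E(x,y)+\theta_2(y)$. Then

$$E_0(u^k)=\theta_1(\tilde x^k)-(y^k)^TA\tilde x^k+\tfrac r2\|p\|^2.$$

For $z=\tilde x^k+\zeta\in\mathcal X$ we have $z-x^{k+1}=\zeta-\Delta x-p$. Hence (7) gives

$$\begin{aligned}&\theta_1(z)-(y^{k+1})^TAz+\tfrac r2\|z-x^{k+1}\|^2\\&\qquad\ge E_0(u^k)+rp^T\Delta x-\Delta y^TA(\tilde x^k+\zeta)+\tfrac r2\|\zeta-\Delta x\|^2.\end{aligned}$$

The right side is smallest at $\zeta=\Delta x+A^T\Delta y/r$. Thus

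$$E_0(u^k)-E_0(u^{k+1})\le-rp^T\Delta x+\Delta y^TA(\tilde x^k+\Delta x)+\tfrac1{2r}\|A^T\Delta y\|^2.\tag{13}$$

For Direction 1, $y^{k+1}=(1-\lambda)y^k+\lambda\tilde y^k\in\mathcal Y$. Convexity and (8) at $y=y^k$ give

$$\theta_2(y^{k+1})-\theta_2(y^k)\le\lambda\big(\theta_2(\tilde y^k)-\theta_2(y^k)\big)\le\Delta y^T(sq-A\tilde x^k).$$

Since $\varphi_1=\Phi^*+\theta_2-E_0$, adding (13) proves the first estimate.

For Direction 2, $x^{k+1}=(1-\lambda)x^k+\lambda\tilde x^k\in\mathcal X$. Convexity and (7) at $x=x^k$ give

$$\theta_1(x^{k+1})-\theta_1(x^k)\le\Delta x^T(rp+A^Ty^k).$$

So $\theta_1(x)-y^TAx$ increases by at most $rp^T\Delta x-\Delta y^TA(x^k+\Delta x)$ from $u^k$ to $u^{k+1}$. Since $\varphi_2(x,y)=\theta_1(x)-y^TAx-E_0(x,y)$, adding (13) proves the second estimate. □

**Lemma 3** *Under the assumptions of Lemma 2, for all $u\in\mathcal U$,*

$$V_i(u^{k+1};u)\le V_i(u^k;u)-\alpha G(\tilde u^k,u)-\alpha R_i^k(\alpha),\tag{14}$$

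*where*

$$\begin{aligned}\frac{R_1^k(\alpha)}{rs}={}&\Big(s(1-\omega)-\frac\alpha2\Big)\|d_x\|^2+\Big(r+\omega s-\frac\alpha2\Big)\|d_y\|^2\\&-\Big(1-\omega+\frac{\omega\alpha}r\Big)d_y^TAd_x-\frac{\omega\alpha}{2r^2}\|A^Td_y\|^2,\end{aligned}\tag{15}$$

$$R_2^k(\alpha)=e^TQe-\omega s\,d_y^TAp-\frac\alpha2\Big(\|e\|^2+\frac{\omega s}r\|A^Td_y\|^2\Big).\tag{16}$$

*Proof* Add $\omega s$ times the estimate of Lemma 2 to that of Lemma 1. For Direction 2, use $\|d\|_{H_2}=\|e\|$. For Direction 1, substitute (10), which also gives $e^TQe=rs\,(s\|d_x\|^2-d_y^TAd_x+r\|d_y\|^2)$. □

### 3.3 RPDHG with arbitrary proximal parameters

Take Direction 2 and $\omega=1$. Since $sd_y=q-Ap/r$, the indefinite term $q^TAp$ cancels in (16). What remains is $R_2^k(\alpha)=D_k-\frac\alpha2N_k$, where

$$D_k:=r\|p^k\|^2+s\|q^k\|^2+\frac1r\|Ap^k\|^2,\qquad N_k:=\|e^k\|^2+\frac sr\|A^Td_y^k\|^2.\tag{17}$$

By (6) and (14), for every $u^*\in\mathcal U^*$ and $0<\alpha\le r$,

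$$V_2(u^k;u^*)-V_2(u^k-\alpha d^k;u^*)\ge\alpha D_k-\tfrac{\alpha^2}2N_k.$$

Thus $Q^{-T}e^k$ is an ascent direction of $V_2(\cdot\,;u^*)$ at every non-solution in $\mathcal U_2$, whatever $r$, $s$ and $A$ are. We maximize the right side and relax the maximizer, as in [16]. This gives the following method.

> **RPDHG with arbitrary proximal parameters.** Choose any $r,s>0$, $\gamma\in(0,2)$, $x^0\in\mathcal X$ and $y^0\in\mathbb R^m$.
>
> **Prediction step.** Compute $\tilde u^k$ by (2). Stop if $\tilde u^k=u^k$.
>
> **Correction step.** With $D_k$ and $N_k$ from (17), set
> $$u^{k+1}=u^k-\alpha_kQ^{-T}(u^k-\tilde u^k),\qquad\alpha_k=\min\Big\{r,\ \gamma\frac{D_k}{N_k}\Big\}.\tag{18}$$

If $Ax^k$ and $A^Ty^k$ are stored, the only matrix-vector products in an iteration are $A\tilde x^k$ and $A^Td_y^k$. Indeed,

$$Ap^k=Ax^k-A\tilde x^k,\qquad Ax^{k+1}=Ax^k-\frac{\alpha_k}rAp^k,\qquad A^Ty^{k+1}=A^Ty^k-\alpha_kA^Td_y^k.$$

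The method therefore uses the same number of products and subproblems as the uncorrected step (2). If it stops, it has found a solution, so we assume below that it does not.

## 4 Convergence

We formulate the lemmas for both directions, since they are used again in Section 5. We say that the iteration (2)–(3) with Direction $i$ satisfies *condition (C)* if $u^0\in\mathcal U_i$ and there are $\alpha_{\min}>0$, $\delta>0$ and $\omega\in[0,1]$, with $\omega<1$ when $i=1$, such that

$$\alpha_{\min}\le\alpha_k\le r,\qquad R_i^k(\alpha_k)\ge\delta\|e^k\|^2\qquad\text{for all }k.$$

### 4.1 Global convergence

**Lemma 4** *Under condition (C), $\{u^k\}$ and $\{\tilde u^k\}$ converge to the same point of $\mathcal U^*$.*

*Proof* By Lemma 2, all iterates lie in $\mathcal U_i$. For each $u^*\in\mathcal U^*$, (6) and (14) give

$$V_i(u^{k+1};u^*)\le V_i(u^k;u^*)-\alpha_{\min}\delta\|e^k\|^2.$$

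In view of (12), $V_i(u^k;u^*)$ converges, $\{u^k\}$ is bounded, and $e^k\to0$.

Let $u'$ be a cluster point of $\{u^k\}$. It is also a cluster point of $\{\tilde u^k\}$, so $u'\in\mathcal U$. Passing to the limit in (9) gives $G(u',u)\le0$ for all $u\in\mathcal U$. Hence $u'\in\mathcal U^*$.

If $u''$ is another cluster point, then the difference

$$V_i(u^k;u')-V_i(u^k;u'')=\tfrac12\|u^k-u'\|_{H_i}^2-\tfrac12\|u^k-u''\|_{H_i}^2$$

converges. Its limits along the two subsequences are $-\frac12\|u'-u''\|_{H_i}^2$ and $\frac12\|u'-u''\|_{H_i}^2$. Therefore $u'=u''$. □

**Theorem 2** *Let $r,s>0$, $\gamma\in(0,2)$ and $x^0\in\mathcal X$. The sequence generated by (2) and (18) converges to a saddle point of (1). Its step sizes satisfy*

$$\alpha_k\ge\min\{r,\gamma\underline\alpha\}\ge\min\{1,\gamma\}\,\underline\alpha,\qquad\underline\alpha:=\frac{r^2s^2}{(r+s)(rs+\rho)}.\tag{19}$$

*Proof* Clearly $\|e\|^2\le(\frac1r+\frac1s)D_k$. The Cauchy–Schwarz inequality gives

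$$\frac sr\|A^Td_y\|^2\le\frac\rho{rs}\Big\|q-\frac1rAp\Big\|^2\le\frac\rho{rs}\Big(\frac1r+\frac1s\Big)\Big(s\|q\|^2+\frac1r\|Ap\|^2\Big).$$

Hence $N_k\le D_k/\underline\alpha$. Since $\underline\alpha<r$, this proves (19).

With $\omega=1$, the inequality $\alpha_k\le\gamma D_k/N_k$ yields

$$R_2^k(\alpha_k)\ge\Big(1-\frac\gamma2\Big)D_k\ge\Big(1-\frac\gamma2\Big)\min\{r,s\}\,\|e^k\|^2.$$

So condition (C) holds, and Lemma 4 applies. □

### 4.2 Convergence rate

Put $\Upsilon_t=\sum_{k=0}^t\alpha_k$ and $\tilde u_t=\Upsilon_t^{-1}\sum_{k=0}^t\alpha_k\tilde u^k\in\mathcal U$.

**Lemma 5** *Assume condition (C) and fix $u^*\in\mathcal U^*$. Then*

$$G(\tilde u_t,u)\le\frac{V_i(u^0;u)+C_i}{\Upsilon_t}\qquad\forall u\in\mathcal U,$$

*where $C_1=\frac\omega{1-\omega}V_1(u^0;u^*)$ and $C_2=0$.*

*Proof* Summing (14) and using the convexity of $G(\cdot,u)$, we obtain

$$\Upsilon_tG(\tilde u_t,u)\le V_i(u^0;u)-V_i(u^{t+1};u).$$

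For $i=2$ we have $V_2(u^{t+1};u)\ge0$. For $i=1$, the lower bound on $\varphi_1$, inequality (12) and the monotonicity of $V_1(u^k;u^*)$ give

$$-V_1(u^{t+1};u)\le\frac{\omega rs}2\|x^{t+1}-x^*\|^2\le\frac\omega{1-\omega}V_1(u^{t+1};u^*)\le C_1.\qquad\square$$

**Theorem 3** *Under the assumptions of Theorem 2, for every $t\ge0$ and $u\in\mathcal U$,*

$$\theta(\tilde u_t)-\theta(u)+(\tilde u_t-u)^TF(u)\le\frac{\frac12\|u^0-u\|_{QQ^T}^2+s\,\varphi_2(u^0)}{\min\{1,\gamma\}\,\underline\alpha\,(t+1)}.$$

*Proof* Apply Lemma 5 with $i=2$ and $\omega=1$, and use (19). □

## 5 Sharpness

### 5.1 The exact range of constant step sizes

The weight $\omega=1$ made the method independent of $\rho$. Choosing $\omega$ in terms of $\rho$ instead gives an exact result for both directions. It covers the whole region $rs\le\rho/4$ excluded in [10,16].

**Theorem 4** *Let $r,s>0$ satisfy $rs\le\rho/2$, and put*

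$$\bar\alpha:=r+s-\sqrt{(r+s)^2-4r^2s^2/\rho}.$$

*Consider the iteration (2)–(3) with Direction $i\in\{1,2\}$.*

*(a) If $u^0\in\mathcal U_i$ and $0<\inf_k\alpha_k\le\sup_k\alpha_k<\bar\alpha$, then $\{u^k\}$ converges to a saddle point. The ergodic $\mathcal O(1/t)$ bound of Lemma 5 holds with $\omega=1-2rs/\rho$.*

*(b) If $\alpha_k\ge\bar\alpha$ for all $k$, then the bilinear problem of Section 2.3 has a starting point from which $\{u^k\}$ diverges.*

*Proof* Let $\omega=1-2rs/\rho\in[0,1)$, so that $\rho=2rs/(1-\omega)$. The number $\bar\alpha$ is the smaller root of

$$\alpha(2r+2s-\alpha)=\frac{4r^2s^2}\rho=2rs(1-\omega).\tag{20}$$

The left side vanishes at $\alpha=0$ and exceeds $2rs$ at $\alpha=r$ and at $\alpha=s$. Hence $0<\bar\alpha<\min\{r,s\}$. With $b=1-\bar\alpha/(2r)>0$, equation (20) takes the two equivalent forms

$$\bar\alpha(s+rb)=rs(1-\omega),\qquad s-\frac{\bar\alpha}2=\frac{s(1+\omega)}{2b}.\tag{21}$$

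To prove (a), it suffices by Lemmas 4 and 5 to verify condition (C).

*Direction 1.* Put $c=1-\omega+\omega\bar\alpha/r=1+\omega-2\omega b$. This number is positive. By (21),

$$s(1-\omega)-\frac{\bar\alpha}2=\frac{sc}{2b},\qquad\frac{cb}{2s}+\frac{\omega\bar\alpha}{2r^2}=\frac{(1-\omega)b}{2s}+\frac{\omega\bar\alpha(s+rb)}{2r^2s}=\frac{rb+\omega s}\rho.$$

Completing the square in (15) therefore gives

$$\frac{R_1^k(\bar\alpha)}{rs}=\frac c{2bs}\|sd_x-bA^Td_y\|^2+(rb+\omega s)\Big(\|d_y\|^2-\frac{\|A^Td_y\|^2}\rho\Big)\ge0.$$

At $\alpha=0$, (15) is a positive definite quadratic form in $d$, because

$$(1-\omega)^2\rho=2rs(1-\omega)<4s(1-\omega)(r+\omega s).$$

Since $Q$ is nonsingular, $R_1^k(0)\ge\delta_0\|e^k\|^2$ with $\delta_0>0$ independent of $k$. The function $R_1^k$ is affine, so

$$R_1^k(\alpha_k)\ge(1-\alpha_k/\bar\alpha)\,\delta_0\|e^k\|^2.$$

This gives condition (C).

*Direction 2.* Put $z=Ap/r$, so that $sd_y=q-z$. Then

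$$\|p\|^2\ge\frac{r^2}\rho\|z\|^2=\frac{r(1-\omega)}{2s}\|z\|^2,\qquad\frac{\omega s\bar\alpha}{2r}\|A^Td_y\|^2\le\mu\|q-z\|^2,$$

where $\mu=\omega\bar\alpha/(1-\omega)$. Put $c'=r(1-\omega)+2\mu>0$. Substitution in (16) yields

$$R_2^k(\bar\alpha)\ge\Big(s-\frac{\bar\alpha}2-\mu\Big)\|q\|^2+c'q^Tz+\Big(\frac{r^2b(1-\omega)}{2s}+\omega r-\mu\Big)\|z\|^2.$$

The first identity in (21) implies $\omega r-\mu=\mu rb/s$. Hence the coefficient of $\|z\|^2$ is $rbc'/(2s)$. By the second identity, the coefficient of $\|q\|^2$ is

$$\frac s{2rb}\Big(r(1+\omega)-\frac{2\mu rb}s\Big)=\frac{sc'}{2rb}.$$

It follows that

$$R_2^k(\bar\alpha)\ge\frac{c'}{2rsb}\|sq+rbz\|^2\ge0.$$

By (16), $R_2^k(\alpha_k)\ge\frac12(\bar\alpha-\alpha_k)\|e^k\|^2$. This gives condition (C) and completes the proof of (a).

For (b), we work in the plane of Section 2.3. There $d^k=M_iu^k$, with $M_1=QK/(rs)$ and $M_2=Q^{-T}K$. From (11), both matrices have trace $\rho(r+s)/(rs)^2$ and determinant $\rho/(rs)^2$. Equation (20) thus says that $2/\bar\alpha$ is an eigenvalue of each. If $u^0$ is a corresponding eigenvector, then

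$$u^{k+1}=(1-2\alpha_k/\bar\alpha)\,u^k.$$

Every factor is at most $-1$, so the sequence diverges. □

Theorem 4 also shows that the rule (18) loses little by not knowing $\rho$. For $rs\le\rho/2$, (21) gives

$$\frac{\underline\alpha}{\bar\alpha}=\frac12\cdot\frac{r+s-\bar\alpha/2}{r+s}\cdot\frac\rho{rs+\rho}\in\Big[\frac14,\frac12\Big).$$

By (19), every step of (18) is then at least $\gamma/4$ times the supremum of the admissible constant steps. The guaranteed fraction tends to $\gamma/2$ as $\rho\to\infty$ with $r,s$ fixed.

### 5.2 An example with monotone operators

The analyses in [10,16] establish convergence using only the monotonicity of $\partial\theta_1$ and $\partial\theta_2$, whereas Lemma 2 uses function values. This difference is essential. Replace the subdifferentials by monotone linear maps $B_1,B_2$. The problem becomes

$$B_1x-A^Ty=0,\qquad B_2y+Ax=0,\tag{22}$$

and the prediction is the unique solution of

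$$B_1\tilde x^k=rp+A^Ty^k,\qquad B_2\tilde y^k=sq-A\tilde x^k.\tag{23}$$

**Proposition 1** *Let $m=n=2$, $r=s=1$ and $A=6I$. There are strongly monotone linear maps $B_1,B_2$ and a point $u^0$ such that Direction 2 fails to converge to the solution of (22) for every sequence of real step sizes.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$. Let $B_1$ and $B_2$ be multiplication by

$$\frac{-96-18\mathrm i}{2-12\mathrm i}\qquad\text{and}\qquad\frac{18+48\mathrm i}{-46+19\mathrm i}.$$

Their real parts are $24/148$ and $84/2477$. Both maps are thus strongly monotone, and $0$ is the only solution of (22).

For $u^0=(2,\,-16-5\mathrm i)$, substitution in (23) shows that

$$\tilde u^0=(2-12\mathrm i,\ -46+19\mathrm i),\qquad(p,q)=(12\mathrm i,\ 30-24\mathrm i).$$

Hence $d^0=(p,\,q-6p)=6\mathrm i\,u^0$. The map $u^k\mapsto d^k$ is complex linear, so $u^{k+1}=(1-6\mathrm i\alpha_k)u^k$ for all $k$. Therefore $\|u^k\|\ge\|u^0\|>0$. □

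## 6 Conclusions

For coupling matrices of rank at least two, $rs>\rho(A^TA)/4$ is exactly the condition under which a correction of one Arrow–Hurwicz step can be guaranteed to approach all solutions. Convergence on convex problems does not need this condition. From a feasible primal point, the reversible direction converges for all $r,s>0$ with a closed-form step size and no additional matrix-vector products. For $rs\le\rho(A^TA)/2$ and feasible starting points, it shares an exact range of constant step sizes with its twin.

These results concern convergence rather than speed. The constant in Theorem 3 grows with $\rho/(rs)$, and we report no numerical experiments. We have not determined the exact range of constant steps for $rs>\rho/2$, or whether Direction 1 also admits a step size rule that is valid for all $r,s$ and independent of $\rho$.
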